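\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bE}{\mathbf E}
\newcommand{\bG}{\mathbf G}\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}
\newcommand{\bJ}{\mathbf J}\newcommand{\bM}{\mathbf M}\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}\newcommand{\bU}{\mathbf U}\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}\newcommand{\bY}{\mathbf Y}\newcommand{\bZ}{\mathbf Z}
\newcommand{\hY}{\widehat{\mathbf Y}}\newcommand{\T}{{\rm T}}\newcommand{\F}{{\rm F}}
\newcommand{\Ex}{\mathbb E}\newcommand{\cS}{\mathcal S}\newcommand{\cD}{\mathcal D}
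\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Long and short windows for the nonparametric trend\\ and stationary noise in Singular Spectrum Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ivanova and Nekrutkin proved that Singular Spectrum Analysis (SSA) recovers a discretized exponential from a weak harmonic with uniformly vanishing errors. We study the discretization of an arbitrary trend of H\"older smoothness $\beta$ in stationary random noise, and find the window length $L$ that a series of length $N$ requires.

For the customary windows $L\asymp N$, the maximal reconstruction error is $O\big((\ln N/N)^{(2\beta-1)/(4\beta+2)}\big)$. For non-integer $\beta\ge 1/2$ this order cannot be improved by any choice of the number of leading components. Thus long windows recover all trends of smoothness $\beta$ uniformly if and only if $\beta>1/2$.

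Short windows do better. If $L\asymp N^{2\beta/(2\beta+1)}(\ln N)^{1/(2\beta+1)}$, then SSA with a threshold at the noise level attains Stone's optimal rate $(\ln N/N)^{\beta/(2\beta+1)}$, the ends of the series included. No other order of $L\gg\ln N$ has this property. The upper bounds come from an entrywise perturbation inequality that holds for every signal and needs neither finite rank nor a spectral gap.
\end{abstract}

\section{Introduction}

We first recall the method, see \cite{GNZh}. Choose a window length $L$ and put $K=N-L+1$. The trajectory matrix of a series $(z_0,\ldots,z_{N-1})$ is the $L\times K$ Hankel matrix with entries $z_{i+k}$, $0\le i<L$, $0\le k<K$. By symmetry we assume $2\le L\le K$.

We observe $y_n=x_n+e_n$, a signal plus a noise, and write $\bY=\bH+\bE$ for the corresponding trajectory matrices. For a matrix $\bM$, let $\bM_{[d]}$ be the sum of the $d$ leading terms of its singular value decomposition (SVD), and let $\bM_\tau$ be the sum of the terms with singular values greater than $\tau$. Let $(\cS\bM)_j$ be the mean of the entries with $i+k=j$. SSA takes a truncation $\hY=\bY_{[d]}$ or $\hY=\bY_\tau$ and estimates $x_j$ by $(\cS\hY)_j$. We are interested in the reconstruction errors and their maximum,
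\[
r_j=(\cS\hY)_j-x_j,\qquad R(\hY)=\max_{0\le j<N}|r_j| .
\]

A perturbation theory for long signals of finite rank was built by Nekrutkin \cite{Nek}, who also observed that convergence of signal subspaces need not make $R$ small. Ivanova and Nekrutkin \cite{IN} showed that for the signal $a^n$, $a>1$, and a harmonic noise the last errors do not vanish. For the discretized signal $a^{Tn/N}$ and a sufficiently weak harmonic they obtained $R=O(1/N)$. They proposed discretization as the better model of real trends. A linear signal is treated in \cite{ZN}.

In practice SSA is used because the form of the trend is unknown. We therefore consider the general discretization scheme
\begin{equation}\label{eq:model}
y_n=f(n/N)+e_n,\qquad n=0,\ldots,N-1,
\end{equation}
where $f$ belongs to the H\"older class $C^\beta$ on $[0,1]$. This means that for $q=\lceil\beta\rceil$ the derivative $f^{(q-1)}$ is H\"older continuous with exponent $\beta-q+1$. Now $\bH$ may have full rank, and its singular values may cross the noise level without a gap. The expansions of \cite{Nek,IN} do not apply.

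The main parameter of the method is $L$. From first-order formulas and simulations for signals of finite rank, Golyandina \cite{Gol} recommends a window slightly shorter than $N/2$. Practitioners also extract trends with a small window before analysing the remainder \cite{GNZh}. Mean square bounds covering H\"older signals are known for a variant of SSA in which the Hankel matrix is replaced by a matrix with non-overlapping columns \cite{AAS}; see \cite{ADMS} for autoregressive noise. For SSA itself we know of no earlier uniform bound in the model \eqref{eq:model}, and of no theorem that identifies the right window.

Section \ref{sec:gen} deals with an arbitrary signal. Theorem \ref{th:gen} bounds every entry of $\bY_\tau-\bH_\tau$ as soon as $\tau$ is at least a noise level $\tau_N\asymp\sqrt{N\ln N}$. The usual entrywise bounds, see \cite{CCFM,BV}, are stated for independent noise entries and involve a spectral gap. Here the $LK$ entries of $\bE$ are made of only $N$ variables, and no gap is assumed. The use of a Neumann series in powers of the noise is taken from \cite{EBW}. The signal enters only through its ridge leverage scores \cite{AM}.

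Section \ref{sec:long} is about long windows, $L\ge\alpha N$. By Theorem \ref{th:long},
\[
R(\bY_{\tau_N})=O\big((\ln N/N)^{(2\beta-1)/(4\beta+2)}\big).
\]
For non-integer $\beta\ge1/2$, Theorem \ref{th:lower} gives one trend for which no long window and no number of leading components does better, even if both are chosen with knowledge of $f$. In particular, discretization alone does not make the errors vanish. The exponent $1/2$ has relatives in noiseless problems, namely greedy trigonometric approximation \cite{Tem,KT} and the convergence of singular value expansions of kernels \cite{Smi,JT}. Our counterexample uses the mechanism known from greedy approximation: the large Fourier coefficients add up to a peak which the small ones cancel.

Section \ref{sec:short} is about short windows. Put
\[
L_\beta=N(\ln N/N)^{1/(2\beta+1)},\qquad \rho_\beta=(\ln N/N)^{\beta/(2\beta+1)} .
\]
Here $\rho_\beta$ is Stone's minimax rate in the uniform norm \cite{Sto,Tsy}. Theorem \ref{th:window} states that, among windows with $L/\ln N\to\infty$,
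\[
R(\bY_{\tau_N})=O(\rho_\beta)\ \text{ for every } f\in C^\beta\quad\Longleftrightarrow\quad L\asymp L_\beta .
\]
In Section \ref{sec:harm} we add harmonics of unknown frequencies to \eqref{eq:model} and show that SSA separates them from the trend without loss in these rates.

Throughout the paper the noise is a linear process,
\[
e_n=\sum_{j\in\mathbb Z}g_j\zeta_{n-j},\qquad \sum_j|g_j|\le\delta ,
\]
where $\delta>0$ is fixed and the $\zeta_n$ are i.i.d.\ with $\Ex\zeta_n=0$ and $\Ex|\zeta_n|^p\le p^{p/2}$ for all $p\ge1$. This includes Gaussian white and autoregressive noise of any variance. ``With high probability'' (w.h.p.) means with probability $1-O(N^{-2})$, hence almost surely for all large $N$. We use the standard sub-Gaussian bound $|\sum a_ne_n|\le C\delta\,(\ln N\sum |a_n|^2)^{1/2}$, which fails with probability at most $N^{-8}$ \cite{Ver}.

We put $\theta=\sqrt{\ln N/N}$. The spectral, Frobenius, nuclear and maximum-entry norms are $\|\cdot\|$, $\|\cdot\|_\F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$, and $\bM^+$ is the pseudoinverse. Note that $R(\hY)\le\|\hY-\bH\|_{\max}$. Positive constants $c,C$ do not depend on $N$ or $L$.

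\section{Reconstruction errors for an arbitrary signal}\label{sec:gen}

For an $L\times K$ matrix $\bM$ put
\[
\widetilde\bM=\begin{pmatrix}\mathbf 0&\bM\\ \bM^\T&\mathbf 0\end{pmatrix}.
\]
Passing from $\bM$ to $\bM_\tau$ replaces by zero the eigenvalues of $\widetilde\bM$ that lie in $[-\tau,\tau]$. Fix $\tau>0$ and define
\[
t=\frac{\tau}{\sqrt{LK}},\qquad \bG=|\widetilde\bH|\,(\widetilde\bH^2+\tau^2\bI)^{-1/2}.
\]
The matrix $\bG^2$ is block diagonal, with blocks $\bH\bH^\T(\bH\bH^\T+\tau^2\bI)^{-1}$ and $\bH^\T\bH(\bH^\T\bH+\tau^2\bI)^{-1}$. Let $\mu$ be the least number such that the diagonal entries of the first block are at most $\mu/L$ and those of the second are at most $\mu/K$.

\subsection{A perturbation inequality without a gap}

The first lemma is deterministic.

\begin{lemma}\label{lem:det}
Assume $\|\bE\|\le\tau/2$ and put $\varkappa(X)=\sum_{m\ge0}\tau^{-m}\|\bG\widetilde\bE^mX\|$. Then for all $X,Z\in\mathbb R^{L+K}$
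\[
\big|X^\T(\widetilde{\bY_\tau}-\widetilde{\bH_\tau})Z\big|\le 36\,\tau\,\varkappa(X)\varkappa(Z).
\]
\end{lemma}
\begin{proof}
Rescale so that $\tau=1$ and omit the tildes. Then $\|\bG X\|\le\varkappa(X)$ and $\varkappa(\bE X)\le\varkappa(X)$. Let $\Pi$ and $\bP$ be the spectral projectors of $\bY$ and $\bH$ for the set $\mathbb R\setminus[-1,1]$. Both $\|\bP X\|$ and $\|\bH(\bI-\bP)X\|$ are at most $\sqrt2\,\|\bG X\|$. Splitting $X=\bP X+(\bI-\bP)X$, we get
\begin{equation}\label{eq:four}
\|\bM\bH X\|\le4\|\bG X\|\qquad\text{whenever } \|\bM\|\le1,\ \|\bM\bH\|\le 3/2 .
\end{equation}
Since $\bH=\bY-\bE$, this applies to $\bM=(\Pi\bY)^+$ and to $\bM=\bI-\Pi$.

With the first choice, $\Pi=\bM\bY=\bM\bH+\bM\Pi\bE$, so $\|\Pi X\|\le4\|\bG X\|+\|\Pi\bE X\|$. Iteration gives
\begin{equation}\label{eq:Pi}
\|\Pi X\|\le4\varkappa(X),\qquad \|\Pi\bE X\|\le4\varkappa(X).
\end{equation}
As $\Pi$ commutes with $\bY$, we have $\bH(\bI-\Pi)=(\bI-\Pi)\bH-\Pi\bE+\bE\Pi$. By \eqref{eq:four} with the second choice and by \eqref{eq:Pi}, it follows that $\|\bH(\bI-\Pi)X\|\le10\varkappa(X)$. Finally,
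\[
\Pi\bY-\bH\bP=\Pi\bE+\Pi\bH(\bI-\bP)-(\bI-\Pi)\bH\bP .
\]
Hence the quantity to be estimated is at most
\[
\|\Pi X\|\,\|\Pi\bE Z\|+\|\Pi X\|\,\|\bH(\bI-\bP)Z\|+\|\bH(\bI-\Pi)X\|\,\|\bP Z\|
\le(16+14\sqrt2)\,\varkappa(X)\varkappa(Z).\qedhere
\]
\end{proof}

\subsection{The effect of the noise}

\begin{lemma}\label{lem:mom}
There is an absolute constant $C_0$ such that for all finite sets $I_1,\ldots,I_p\subset\mathbb Z$
\[
\sum_{n_1\in I_1,\ldots,n_p\in I_p}\big|\Ex\, e_{n_1}\cdots e_{n_p}\big|\le(C_0\delta\sqrt p)^p\prod_{a=1}^p|I_a|^{1/2}.
\]
\end{lemma}
\begin{proof}
After expanding each $e_n$ and shifting the sets, it suffices to consider $e_n=\zeta_n$ and $\delta=1$. Let $\eta=\eta'+\eta''$, where $\eta'$ is standard normal and $\eta''$ is independent of it and takes the values $2,-1$ with probabilities $1/3,2/3$. All moments of $\eta''$ are nonnegative, the first is $0$ and the third is $2$. So $\Ex\eta^k\ge\Ex(\eta')^k$ for even $k$, and $\Ex\eta^k\ge\Ex(\eta')^{k-3}$ for odd $k\ge3$. Therefore $|\Ex\zeta_0^k|\le C^k\,\Ex\eta^k$ for all $k\ge1$.

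Let $\eta_n$ be independent copies of $\eta$. Termwise comparison bounds our sum by $C^p\,\Ex\prod_a\sum_{n\in I_a}\eta_n$. The $a$-th factor is a sum of independent centred sub-Gaussian variables and has $L^p$-norm at most $C\sqrt{p|I_a|}$. H\"older's inequality finishes the proof.
\end{proof}

\begin{theorem}\label{th:gen}
There is an absolute constant $C_*$ with the following property. For any signal, any $2\le L\le K$ and any $\tau\ge C_*\delta\sqrt{N\ln N}$, with probability at least $1-N^{-2}$,
\[
\|\bE\|\le\tau/2\qquad\text{and}\qquad \|\bY_\tau-\bH_\tau\|_{\max}\le324\,\mu\, t .
\]
\end{theorem}
\begin{proof}
Put $m_1=\lceil4\ln N\rceil$ and choose $C_*$ so that $\tau\ge12C_0\delta\sqrt{m_1N}$. Write $\widetilde\bE=\sum_{n=0}^{N-1}e_n\bJ_n$, where $\bJ_n$ comes from the indicator of the $n$-th anti-diagonal. Each $\bJ_n$ maps a coordinate vector to a coordinate vector or to zero. So a product of these matrices has trace between $0$ and $N+1$, and Lemma \ref{lem:mom} gives
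\begin{equation}\label{eq:trace}
\Ex\|\bE\|^{2m_1}\le\Ex\operatorname{tr}\widetilde\bE^{2m_1}\le(N+1)\big(C_0\delta\sqrt{2m_1N}\big)^{2m_1}.
\end{equation}
Thus $\|\bE\|>\tau/2$ with probability at most $(N+1)N^{-8}$. (This order of $\|\bE\|$ is well known, see \cite{Mec,Nek}.)

Let $X$ be a coordinate vector. Let $M\in\{L,K\}$ be the size of its block and $M'$ the size of the other block. Exactly $M'$ of the vectors $\bJ_nX$ are nonzero, and every vector $\bG\bJ_{n_m}\cdots\bJ_{n_1}X$ has norm at most $\sqrt{\mu/L}$. For integers $m,p\ge1$, expand $\|\bG\widetilde\bE^mX\|^{2p}$ as a sum over $2pm$ indices. Of these, $2p$ range over a set of size $M'$ and the others over a set of size $N$. By Lemma \ref{lem:mom} and the inequality $M'/(LN)\le1/M$,
\[
\Ex\|\bG\widetilde\bE^mX\|^{2p}\le\Big(\frac{\mu M'}{LN}\Big)^p\big(C_0\delta\sqrt{2pmN}\big)^{2pm}
\le\Big(\frac\mu M\Big)^p\big(C_0\delta\sqrt{2pmN}\big)^{2pm}.
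\]
For $1\le m\le m_1$ take $p=\lceil m_1/m\rceil$, so that $m_1\le pm\le2m_1$. By Markov's inequality,
\[
\tau^{-m}\|\bG\widetilde\bE^mX\|\le2^{-m}\sqrt{\mu/M}
\]
outside an event of probability at most $3^{-2pm}\le N^{-8}$. For $m=0$ the same bound holds by the definition of $\mu$. All exceptional events together have probability at most $(N+1)(m_1+1)N^{-8}\le N^{-2}$.

The number $\|\bG\|^2$ does not exceed the trace of the first block of $\bG^2$, which is at most $\mu$. So the terms with $m>m_1$ contribute at most $2^{-m_1}\sqrt\mu\le\sqrt{\mu/M}$ to $\varkappa(X)$. Hence $\varkappa(X)\le3\sqrt{\mu/M}$ for all coordinate vectors, and Lemma \ref{lem:det} applies.
\end{proof}

From now on $\tau_N=C_*\delta\sqrt{N\ln N}$; any larger constant would serve as well. For $\tau=\tau_N$ we have $t\asymp\sqrt{\ln N/L}$.

\subsection{Reconstruction errors}

It remains to bound $\mu$ and $\bH-\bH_\tau$. We use a matrix version of the reproducing filters of \cite{JN}. For $\lambda\ge1$, call $\bH$ \emph{$(\lambda,\varepsilon)$-reproducible} if there are an $L\times L$ matrix $\bA$ and a $K\times K$ matrix $\bB$ whose rows have Euclidean norms at most $\sqrt{\lambda/L}$ and $\sqrt{\lambda/K}$ respectively, and such that all entries of
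\[
(\bI-\bA)\bH,\qquad \bH(\bI-\bB)^\T,\qquad(\bI-\bA)\bH(\bI-\bB)^\T
\]
are at most $\varepsilon$ in modulus.

\begin{corollary}\label{cor:gen}
If $\bH$ is $(\lambda,\varepsilon)$-reproducible and $\tau\ge\tau_N$, then with probability at least $1-N^{-2}$
\[
R(\bY_\tau)\le\|\bY_\tau-\bH\|_{\max}\le C\,(\lambda t+\varepsilon^2/t),
\]
where $C$ is an absolute constant.
\end{corollary}
\begin{proof}
Write the $i$-th coordinate vector of $\mathbb R^L$ as $X_1+X_2$, where $X_1^\T$ is the $i$-th row of $\bA$. Split the $k$-th coordinate vector of $\mathbb R^K$ as $Z_1+Z_2$ in the same way, using $\bB$. Then $\|\bH^\T X_2\|\le\varepsilon\sqrt K$ and $\|\bH Z_2\|\le\varepsilon\sqrt L$. Since $\|\bG X\|\le\min(\|X\|,\|\widetilde\bH X\|/\tau)$ for all $X$, we get $\sqrt\mu\le\sqrt\lambda+\varepsilon/t$.

Put $\bQ=\bH-\bH_\tau$. Then $\|\bQ\|\le\tau$, $\|\bQ^\T X_2\|\le\|\bH^\T X_2\|$ and $\|\bQ Z_2\|\le\|\bH Z_2\|$. Also $\bQ=\bH-\bH\bH_\tau^+\bH$ with $\|\bH_\tau^+\|\le1/\tau$. Therefore
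\[
|X_1^\T\bQ Z_1|\le\lambda t,\qquad |X_1^\T\bQ Z_2|+|X_2^\T\bQ Z_1|\le2\varepsilon\sqrt\lambda,\qquad |X_2^\T\bQ Z_2|\le\varepsilon+\varepsilon^2/t .
\]
Add these bounds to that of Theorem \ref{th:gen} and use $2\varepsilon\le2\varepsilon\sqrt\lambda\le\lambda t+\varepsilon^2/t$.
\end{proof}

\section{Reconstruction errors for the signal $x_n=f(n/N)$ and long windows}\label{sec:long}

In this section $\alpha N\le L\le K$ with a fixed $\alpha\in(0,1/2]$, and
\[
\gamma=\frac{2\beta-1}{2\beta+1}.
\]

\subsection{The upper bound}

Fix $q\ge1$. The orthogonal projector onto polynomials of degree less than $q$ on $m$ consecutive integers has entries at most $C/m$ in modulus. Indeed, the Gram matrix of the vectors $((i/m)^p)_{0\le i<m}$, $p<q$, divided by $m$, tends to a nonsingular limit.

For $1\le m\le L$, split $\{0,\ldots,L-1\}$ into intervals with lengths in $[m,2m)$. Let $\bA_m$ be the projector onto vectors that are polynomials of degree less than $q$ on each interval. It is block diagonal, and its rows have Euclidean norms at most $C/\sqrt m$ and absolute sums at most $C$. Consequently, if a vector is within $\varepsilon$ of such a polynomial on one of the intervals, then its image under $\bI-\bA_m$ is at most $C\varepsilon$ there. Define the $K\times K$ matrix $\bB_m$ in the same way. Let $\omega$ denote the modulus of continuity of $f$.

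\begin{theorem}\label{th:long}
If $f\in C^\beta$, then w.h.p.\ $R(\bY_{\tau_N})\le C\theta^\gamma$, uniformly over bounded subsets of $C^\beta$. If $\omega(h)=o(\sqrt h)$ as $h\to0$, then $R(\bY_{\tau_N})\to0$ almost surely.
\end{theorem}
\begin{proof}
Here $t\asymp\theta$. Take $q=\lceil\beta\rceil$, $h=t^{2/(2\beta+1)}$ and $m=\lceil hN\rceil$. By Taylor's formula, the matrices $\bA_m$, $\bB_m$ make $\bH$ $(C/h,Ch^\beta)$-reproducible. Corollary \ref{cor:gen} gives the bound $C(t/h+h^{2\beta}/t)=2Ct^\gamma$.

For the second assertion take $q=1$ and $h=Mt$ with a fixed $M$. The bound becomes $C(1/M+\omega^2(3Mt)/t)$, which tends to $C/M$. Since $M$ is arbitrary, the assertion follows.
\end{proof}

\subsection{The lower bound}

In this subsection the $e_n$ are independent $\mathrm N(0,\delta^2)$ variables. Put $s=\beta+1/2$ and $\chi(u)=\exp(2\pi\mathrm iu)$. Let $F_D$ be the $1$-periodic function equal to $D(1-D|u|)_+$ for $|u|\le1/2$. For a large $D\ge4$, to be chosen later, consider the real function
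\begin{equation}\label{eq:f}
f(u)=\sum_{l\ne0}(-1)^lc_l\,\chi(lu),\qquad c_l=\frac{F_D(|l|\ln|l|)-1}{|l|^{s}} .
\end{equation}
This is a variant of the Hardy--Littlewood series \cite[ch.~V, \S4]{Zyg}. Most of the numerators equal $-1$, and a few are of order $D$. Constants that depend on $D$ are written $C_D$ until $D$ is fixed.

\begin{lemma}\label{lem:f}
The part of \eqref{eq:f} with $|l|>k$ is at most $C_Dk^{-\beta}$ in modulus for $k\ge1$. If $\beta$ is not an integer, then $f\in C^\beta$. For large $k$, at most $5k/D$ integers $l\in[1,k]$ satisfy $F_D(l\ln l)\ne0$.
\end{lemma}
\begin{proof}
Van der Corput's estimate \cite[ch.~V, \S4]{Zyg} says that if $\nu\le|g''|\le2\nu$ on $[k,2k]$, then $|\sum_{l\in I}\chi(g(l))|\le C(k\nu^{1/2}+\nu^{-1/2})$ for every interval $I\subset[k,2k]$. For $g(l)=al\ln l+lu$ with an integer $a\ne0$, this gives $C\sqrt{|a|k}$. The function $F_D$ has mean $1$, and its other Fourier coefficients are at most $D^2/a^2$. Hence
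\begin{equation}\label{eq:vdc}
\Big|\sum_{l\in I}\big(F_D(l\ln l)-1\big)\chi(lu)\Big|\le C_D\sqrt k\qquad\text{for all } u .
\end{equation}
Summation by parts on dyadic intervals proves the first assertion. The second follows by Bernstein's inverse theorem \cite[ch.~III, \S13]{Zyg}. Finally, $F_{D/2}\ge D/4$ on the support of $F_D$. By \eqref{eq:vdc} with $D/2$ in place of $D$ and $u=0$, the number in question is at most $4k/D+C_D\sqrt k$.
\end{proof}

Introduce the vectors
\[
U_l=N^{-1/2}\big(\chi(li/N)\big)_{0\le i<L},\qquad V_l=N^{-1/2}\big(\chi(-lk/N)\big)_{0\le k<K}.
\]
The series $\chi(ln/N)$ has trajectory matrix $NU_lV_l^*$. A matrix whose columns are $U_l$ (or $V_l$), with $l$ distinct modulo $N$, is a submatrix of a unitary matrix and has norm at most $1$.

For an integer $2\le m\le N/20$, let $\bU$ and $\bV$ have the columns $U_l$ and $V_l$ with $2m<l<4m$. Put
\[
\phi_l=\Big(1-\frac{|l-3m|}m\Big)_+,\qquad \psi_n=\frac1N\sum_l(-1)^l\phi_l\,\chi(ln/N).
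\]
Then $N|\psi_n|$ is the Fej\'er kernel of order $m$ at the point $u=n/N-1/2$. This kernel has mean $1$ and is at most $\min(m,1/(4mu^2))$, so
\begin{equation}\label{eq:fejer}
\sum_{n=0}^{N-1}|\psi_n|=1,\qquad\sum_{n=0}^{N-1}\big(|n-N/2|+1\big)|\psi_n|\le CN\,\frac{\ln m}m .
\end{equation}
Let $w_n=\min(n+1,L,N-n)$ be the length of the $n$-th anti-diagonal. We detect the errors with the functional
\[
\Lambda(\bM)=\sum_nw_n\overline{\psi_n}\,(\cS\bM)_n=\sum_l(-1)^l\phi_l\,U_l^*\bM V_l .
\]
Its two forms show that
\begin{equation}\label{eq:Lambda}
|\Lambda(\hY-\bH)|\le N\,R(\hY),\qquad|\Lambda(\bM)|\le\|\bU^*\bM\bV\|_* .
\end{equation}

\begin{lemma}\label{lem:split}
Let $f$ be given by \eqref{eq:f}, and put $z=Nm^{-s}$ and $c_*=\alpha4^{-s}/2$. There are $m_0$ and $N_0$ such that if $N\ge N_0$, $m\ge m_0$ and $z\ge\delta\sqrt N$, then some matrix $\bH_1$ of rank at most $52m/D$ satisfies
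\[
\max\big(\|\bU^*(\bH-\bH_1)\|_\F,\ \|(\bH-\bH_1)\bV\|_\F\big)\le4\sqrt m\,z,\qquad|\Lambda(\bH-\bH_1)|\ge c_*mz .
\]
\end{lemma}
\begin{proof}
The condition on $z$ gives $m=O(N^{1/(2\beta+1)})=o(N)$. In particular $N^{1-\beta}=o(\sqrt m\,z)$, because $\sqrt m\,z=Nm^{-\beta}$. Put
\[
c_l'=\begin{cases}0,&|l|\le m/D,\\-|l|^{-s},&m/D<|l|\le5m,\\c_l,&|l|>5m,\end{cases}
\qquad v_n=\sum_l(-1)^lc_l'\,\chi(ln/N).
\]
Let $\bH_1$ be the trajectory matrix of $x_n-v_n$. By Lemma \ref{lem:f}, $c_l\ne c_l'$ for at most $2m/D+50m/D$ values of $l$. This bounds the rank.

Split the trajectory matrix $\bH-\bH_1$ of $v$ as $\bH_2+\bH_3+\bH_4$. Here $\bH_2$ contains the frequencies $m\le l\le5m$, $\bH_4$ those with $|l|>N/4$, and $\bH_3$ the rest. Then $\|\bH_2\|\le z$, so $\|\bH_2\bV\|_\F\le\sqrt{2m}\,z$. By Lemma \ref{lem:f}, $\|\bH_4\|_\F\le C_DN^{1-\beta}\le\sqrt m\,z$. If $l$ occurs in $\bH_3$ and $2m<l'<4m$, then $m\le|l-l'|\le N/2$, and summing a geometric progression gives $|V_l^*V_{l'}|\le1/(2m)$. Hence for large $m$
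\[
\|\bH_3\bV\|_\F^2\le2m\,\frac{N^2}{4m^2}\sum_{|l|>m/D}|c_l'|^2\le C_Dz^2\le mz^2 .
\]
The three bounds add up to at most $4\sqrt m\,z$. The argument for $\bU^*$ is the same.

Next, $|w_n-L|\le|n-N/2|+1$ and $|v_n|\le C_Dm^{1-s}$. By \eqref{eq:fejer}, $\Lambda(\bH-\bH_1)$ differs from $L\sum_n\overline{\psi_n}v_n$ by at most $C_Dz\ln m$. By discrete orthogonality for $|l|\le N/4$ and Lemma \ref{lem:f} for the remaining frequencies,
\[
\Big|\sum_n\overline{\psi_n}v_n+\sum_l\phi_l\,l^{-s}\Big|\le C_DN^{-\beta}.
\]
Since $L\sum_l\phi_l\,l^{-s}\ge\alpha Nm(4m)^{-s}=2c_*mz$, the last assertion holds for large $m_0$ and $N_0$.
\end{proof}

The following lemma shows that a suitable truncation loses the part $\bH-\bH_1$.

\begin{lemma}\label{lem:nuc}
Let $\hY$ be a truncation of $\bY$ with $\|\hY^+\|\le1/\tau$ and $\|\bY-\hY\|\le\tau$. Let $\bY=\bH_1+\bZ$, where $\rank\bH_1\le\ell$, $\|\bU^*\bZ\|_\F\le\Gamma$ and $\|\bZ\bV\|_\F\le\Gamma$. Then
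\[
\|\bU^*(\hY-\bH_1)\bV\|_*\le2\Gamma^2/\tau+3\ell\tau .
\]
\end{lemma}
\begin{proof}
Put $\bM=\bU^*(\hY-\bH_1)\bV$. Let $\bP$ and $\bQ$ be the orthogonal projectors onto the kernels of $\bH_1^*\bU$ and $\bH_1\bV$. These kernels have codimension at most $\ell$. Since $\hY=\bY\hY^+\bY$, we have $\bP\bM\bQ=\bP\bU^*\bZ\,\hY^+\bZ\bV\bQ$. The nuclear norm of this matrix is at most $\Gamma^2/\tau$.

The remainder is $(\bI-\bP)\bM+\bP\bM(\bI-\bQ)$. Write $\bM=\bU^*\bZ\bV-\bU^*(\bY-\hY)\bV$. The first matrix has Frobenius norm at most $\Gamma$, and the second has spectral norm at most $\tau$. So each of the two terms of the remainder has nuclear norm at most $\sqrt\ell\,\Gamma+\ell\tau$. Finally, $2\sqrt\ell\,\Gamma\le\Gamma^2/\tau+\ell\tau$.
\end{proof}

\begin{theorem}\label{th:lower}
Let $\beta\ge1/2$ be non-integer, and let the noise be Gaussian and white. There are $f\in C^\beta$ and $c>0$ such that w.h.p.
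\[
R(\bY_{[d]})\ge c\,\theta^\gamma\qquad\text{for all }\ \alpha N\le L\le K\ \text{ and all }\ 0\le d\le L .
\]
In particular, for $\beta=1/2$ all these maximal errors stay away from zero.
\end{theorem}
\begin{proof}
Fix $D$ so that $352/\sqrt D\le c_*/2$, and take $f$ from \eqref{eq:f}.

We use Gaussian concentration and the Gaussian Poincar\'e inequality \cite{BLM}. Since $\|\bE\|_\F^2\le N\sum e_n^2$, a function of $\bE$ that is $1$-Lipschitz in the Frobenius norm has variance at most $\delta^2N$. It deviates from its mean by more than $4\delta\sqrt{N\ln N}$ with probability at most $2N^{-8}$. Also $\Ex\|\bE V_l\|^2=\Ex\|U_l^*\bE\|^2\le\delta^2N$. So w.h.p., for all $L$ and $m$,
\begin{gather}
\max\big(\|\bU^*\bE\|_\F,\|\bE\bV\|_\F\big)\le\delta\sqrt N\big(\sqrt{2m}+4\sqrt{\ln N}\big),\label{eq:n1}\\
\|\bE\|_\F\le CN,\qquad|\langle\bE,\bH\rangle|\le CN^2\theta ,\label{eq:n2}
\end{gather}
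where $\langle\cdot,\cdot\rangle$ is the Frobenius inner product.

Put $\hY=\bY_{[d]}$ and $\Delta=\hY-\bH$. The relation $\langle\hY,\bY-\hY\rangle=0$ can be rewritten as $\|\Delta\|_\F^2=\langle\Delta,\bE-\bH\rangle+\langle\bE,\bH\rangle$. As $\bE-\bH$ is Hankel, the first term on the right equals $\sum_nw_nr_n(e_n-x_n)$, which is at most $R(\hY)\sqrt{LK}\,\|\bE-\bH\|_\F$. By \eqref{eq:n2},
\begin{equation}\label{eq:frob}
R(\hY)\ge c\,\|\Delta\|_\F^2/N^2-C\theta .
\end{equation}
Let $\tau=\|\bY-\hY\|$ and $\tau_*^2=\delta^2N(D+\alpha^2\gamma\ln N/20)$. For a small constant $c_0$ we distinguish three cases.

\emph{1) $\tau_*\le\tau\le c_0N$.} Take $m=\lfloor(\sqrt DN/\tau)^{1/s}\rfloor$. If $c_0$ is small enough, then $m\ge m_0$ and
\[
\delta\sqrt N\le\tau/\sqrt D\le z\le2\tau/\sqrt D .
\]
So Lemma \ref{lem:split} applies. Moreover, $\sqrt m\,z=Nm^{-\beta}\ge cN^{1-\beta/(2\beta+1)}$, which exceeds $4\delta\sqrt{N\ln N}$ for large $N$. By \eqref{eq:n1}, Lemma \ref{lem:nuc} applies with $\Gamma=7\sqrt m\,z$ and $\ell=52m/D$. Together with \eqref{eq:Lambda} it gives
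\[
|\Lambda(\hY-\bH_1)|\le\frac{98mz^2}\tau+\frac{156m\tau}D\le\frac{352\,mz}{\sqrt D}\le\frac{c_*mz}2 .
\]
Hence $|\Lambda(\Delta)|\ge c_*mz/2$, and
\begin{equation}\label{eq:mid}
R(\hY)\ge c_*m^{1-s}/2\ge c\,(\tau/N)^\gamma .
\end{equation}
Since $\tau\ge\tau_*$, this is at least $c\theta^\gamma$, both for $\gamma>0$ and for $\gamma=0$.

\emph{2) $\tau>c_0N$.} Then $d\le\|\bY\|_\F^2/\tau^2\le d_0$ for a constant $d_0$. Apply Lemma \ref{lem:split} with a fixed $m\ge\max(m_0,Dd_0)$. The matrix $\bU^*(\hY-\bH_1)\bV$ has rank at most $53m/D$ and Frobenius norm at most $4\sqrt m\,z+\|\Delta\|_\F$. Therefore
\[
c_*mz\le\|\bU^*(\hY-\bH_1)\bV\|_*+\|\bU^*\Delta\bV\|_*\le\sqrt{53m/D}\,\big(4\sqrt m\,z+\|\Delta\|_\F\big)+\sqrt{2m}\,\|\Delta\|_\F .
\]
As $4\sqrt{53/D}\le c_*/2$, we get $\|\Delta\|_\F\ge cN$. By \eqref{eq:frob}, $R(\hY)\ge c$.

\emph{3) $\tau<\tau_*$.} Now too much noise is retained. For any $\bM$ we have $\sum_{l=0}^{N-1}|U_l^*\bM V_l|^2\le\|\bM\|_\F^2$. Since $\|\Delta-\bE\|=\tau<\tau_*$, it follows that
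\[
\|\Delta\|_\F\ge\Xi:=\Big(\sum_{l=0}^{N-1}\big(|U_l^*\bE V_l|-\tau_*\big)_+^2\Big)^{1/2},
\]
and that $\Xi$ is a $1$-Lipschitz function of $\bE$. It does not depend on $d$. Further,
\[
\Ex|U_l^*\bE V_l|^2=\delta^2N^{-2}\sum_nw_n^2\ge\delta^2(LK)^2/N^3\ge\delta^2\alpha^2N/4 .
\]
So the real or the imaginary part of $U_l^*\bE V_l$ is a centred Gaussian variable with standard deviation at least $\sigma=\delta\alpha\sqrt N/3$. It exceeds $\tau_*+\sigma$ with probability at least $c\exp(-\tau_*^2/\sigma^2)\ge c'N^{-9\gamma/20}$. Thus $\Ex\,\Xi^2\ge cN^{2-9\gamma/20}$. By concentration, w.h.p.\ $\Xi^2$ satisfies the same bound with a smaller constant, for all $L$. Since $0\le\gamma<1$, \eqref{eq:frob} gives $R(\hY)\ge cN^{-9\gamma/20}\ge c'\theta^\gamma$.
\end{proof}

\begin{remark}
The proof of \eqref{eq:mid} is also valid for $0<\beta<1/2$, $\hY=\bY_{\tau_N}$ and $\tau=\tau_N$. Then $\gamma<0$. So the maximal error for the bounded continuous trend \eqref{eq:f} tends to infinity, at exactly the rate of Theorem \ref{th:long}.
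\end{remark}

\begin{remark}
As in \cite{IN}, Theorem \ref{th:lower} concerns reconstruction from leading components. It does not cover groupings that skip some of them, such as the selection by frequency in \cite{Ale}.
\end{remark}

\section{Reconstruction errors for the signal $x_n=f(n/N)$ and short windows}\label{sec:short}

Put $h=L/N$ and assume, until Theorem \ref{th:window}, that $h\to0$.

\subsection{The upper bound}

\begin{theorem}\label{th:short}
If $f\in C^\beta$ and $L=O(L_\beta)$, then w.h.p.
\[
R(\bY_{\tau_N})\le C\sqrt{\ln N/L}\, .
\]
In particular, $R(\bY_{\tau_N})=O(\rho_\beta)$ for $L\asymp L_\beta$. The displayed bound also holds for any continuous $f$, provided that $L\,\omega^2(h)=O(\ln N)$.
\end{theorem}
\begin{proof}
With $q=\lceil\beta\rceil$, Taylor's formula gives, uniformly in $i$ and $k$,
\[
x_{i+k}=\sum_{p<q}\frac{(i/N)^p}{p!}\,f^{(p)}(k/N)+O(h^\beta).
\]
Take $\bA=\bA_L$, the projector onto polynomials of degree less than $q$. Let $\bB$ be the orthogonal projector onto the span of the vectors $(f^{(p)}(k/N))_{0\le k<K}$, $p<q$.

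Choose a basis of the span of $f,\ldots,f^{(q-1)}$ that is orthonormal in $L^2[0,1]$. Its elements are continuous, and $K/N\to1$. So the Gram matrix of the sampled basis, divided by $K$, tends to the identity. Hence the entries of $\bB$ are $O(1/K)$, while those of $\bA$ are $O(1/L)$.

Each column of $\bH$ is entrywise within $Ch^\beta$ of the range of $\bA$, and each row is within $Ch^\beta$ of the range of $\bB$. Thus $\bH$ is $(C,Ch^\beta)$-reproducible, and Corollary \ref{cor:gen} gives the bound $C(t+h^{2\beta}/t)$. The condition $L=O(L_\beta)$ means that $h^\beta=O(t)$. For continuous $f$, take $q=1$ and replace $h^\beta$ by $\omega(h)$.
\end{proof}

\begin{remark}
The last condition of the theorem holds if $L/\ln N$ tends to infinity slowly enough. So, in contrast to Theorem \ref{th:lower}, every continuous trend is recovered uniformly with a suitable short window.
\end{remark}

\begin{remark}
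The constant in Theorem \ref{th:short} depends on $f$ through the basis used in the proof. If $f_0,\ldots,f_0^{(q-1)}$ are linearly independent, then the Gram matrices stay nonsingular on a small $C^\beta$-ball around $f_0$, and the constant is uniform on this ball. For Gaussian white noise, no estimator has worst-case uniform error of smaller order than $\rho_\beta$ on such a ball, see \cite{Sto} and \cite[sect.~2.6]{Tsy}. In this sense SSA with $L\asymp L_\beta$ is optimal among all methods.
\end{remark}

\subsection{Windows of other orders}

We have $\bY_{\tau_N}=\Pi\bY$, where $\Pi$ is the $L\times L$ projector onto the retained left singular vectors. Away from the ends, SSA therefore acts as a moving average:
\begin{equation}\label{eq:filter}
\hat x_j:=(\cS\bY_{\tau_N})_j=\frac1L\sum_{i,i'=0}^{L-1}\Pi_{ii'}\,y_{j-i+i'},\qquad L-1\le j\le K-1 .
\end{equation}

\begin{proposition}\label{pr:tooshort}
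Let $f\equiv1$, and let the noise be Gaussian and white. If $L/\ln N\to\infty$ and $L=O(L_\beta)$, then w.h.p.\ $R(\bY_{\tau_N})\ge c\sqrt{\ln N/L}$.
\end{proposition}
\begin{proof}
The only positive singular value of $\bH$ is $\sqrt{LK}$, with left singular vector $X=L^{-1/2}(1,\ldots,1)^\T$. Since $t\to0$ and $\|\bE\|\le\tau_N/2$, the projector $\Pi$ has rank one and $\|(\bI-\Pi)\bH\|\le\tau_N$. Hence $\|(\bI-\Pi)X\|\le t$ and $\|\Pi-XX^\T\|_*\le2t$.

The matrix $\bE^{(j)}=(e_{j-i+i'})_{i,i'}$ becomes Hankel when the order of its rows is reversed. Apply \eqref{eq:trace} with $2L-1$ in place of $N$ and the same $m_1$. It shows that w.h.p.\ $\|\bE^{(j)}\|\le C\sqrt{L\ln N}\le CLt$ for all $j$. By \eqref{eq:filter},
\[
r_j=X^\T\Pi X-1+\frac1L\langle\Pi,\bE^{(j)}\rangle=\sum_{|n|<L}\frac{L-|n|}{L^2}\,e_{j+n}+O(t^2).
\]
The last sums are Gaussian with variance at least $c/L$. They are independent for indices $j$ spaced $2L$ apart, and there are at least $N^c$ such indices. So w.h.p.\ their maximum is at least $c\sqrt{\ln N/L}$, which dominates $t^2$.
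\end{proof}

\begin{proposition}\label{pr:toolong}
Let $f(u)=(u-1/2)_+^\beta$, so that $f\in C^\beta$. If $L/L_\beta\to\infty$ and $L=o(N)$, then w.h.p.
\[
R(\bY_{\tau_N})\ge c\,\eta^\beta,\qquad\text{where }\ \eta=\min\big(h,\theta^{1/(\beta+1)}\big).
\]
Moreover, $\eta^\beta/\rho_\beta\to\infty$.
\end{proposition}
\begin{proof}
Both $h$ and $\theta^{1/(\beta+1)}$ are of larger order than $L_\beta/N=\theta^{2/(2\beta+1)}$. This proves the last assertion.

Put $p=\lceil\beta\rceil+1$. Then $|f^{(p)}(u)|\le C|u-1/2|^{\beta-p}$ for $u\ne1/2$. So on any interval of at most $(p+1)w$ indices that contains $n$, the signal is within
\[
\varepsilon_w(n)=C\,(w/N)^\beta\big(1+|n-N/2|/w\big)^{-1}
\]
of a polynomial of degree less than $p$. Note that $\sum_n\varepsilon_w^2(n)\le Cw(w/N)^{2\beta}$.

We first bound the number of retained components. Let $m=\lceil\eta N\rceil\le L$, and use $\bA_m$ with polynomials of degree less than $p$. Then $\rank\bA_m\le pL/m$ and $\|(\bI-\bA_m)\bH\|_\F^2\le CLm(m/N)^{2\beta}$. As $\|\bE\|\le\tau_N/2$, the rank of $\Pi$ is at most the number of singular values of $\bH$ above $\tau_N/2$. Using $\tau_N\asymp N\theta$ and $\eta^{\beta+1}\le\theta$, we get
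\[
\|\Pi\|_\F^2=\rank\Pi\le\frac{pL}m+\frac{CLm(m/N)^{2\beta}}{\tau_N^2}\le\frac{CL}m .
\]

Let $w=\lceil\kappa m\rceil$ with a small constant $\kappa$, and consider the filter
\[
(\cD y)_n=\frac1w\sum_{a=0}^{w-1}\sum_{b=0}^p(-1)^b\binom pb\,y_{n+a-bw}.
\]
It annihilates polynomials of degree less than $p$, and its coefficients have absolute sum $2^p$. Hence $|(\cD x)_n|\le2^p\varepsilon_w(n)$. Also, w.h.p.\ $|(\cD e)_n|\le C\sqrt{\ln N/w}$ for all $n$.

At $j=\lfloor N/2\rfloor+1$ the terms of $(\cD x)_j$ with $b\ge1$ vanish, so $(\cD x)_j\ge c(w/N)^\beta$. Since $L=o(N)$, formula \eqref{eq:filter} applies to all terms of $(\cD\hat x)_j$. By the Cauchy--Schwarz inequality,
\[
|(\cD\hat x)_j|\le\frac{\|\Pi\|_\F}{\sqrt L}\Big(\sum_{|n|<L}(\cD y)_{j+n}^2\Big)^{1/2}
\le C\sqrt{\frac wm}\,\Big(\frac wN\Big)^\beta+C\sqrt{\frac{L\ln N}{mw}} .
\]
The constants do not depend on $\kappa$. Fix $\kappa$ so that the first term is at most $(\cD x)_j/2$. The second term is then $O(\theta\sqrt h/\eta)$. It is $o(\eta^\beta)$, because $\theta\sqrt h$ is of smaller order than both $h^{\beta+1}$ and $\theta$. Thus $2^pR(\bY_{\tau_N})\ge|(\cD\hat x-\cD x)_j|\ge c\eta^\beta$.
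\end{proof}

\begin{theorem}\label{th:window}
Let $\beta>0$, let the noise be Gaussian and white, and let $L=L(N)\le K$ be any sequence of windows with $L/\ln N\to\infty$. Then
\[
R(\bY_{\tau_N})=O\big((\ln N/N)^{\beta/(2\beta+1)}\big)\quad\text{almost surely}
\]
holds for every $f\in C^\beta$ if and only if $L\asymp N^{2\beta/(2\beta+1)}(\ln N)^{1/(2\beta+1)}$.
\end{theorem}
\begin{proof}
Sufficiency is contained in Theorem \ref{th:short}. If $L\not\asymp L_\beta$, then one of three things happens along a subsequence.

If $L/L_\beta\to0$, apply Proposition \ref{pr:tooshort}. If $L/L_\beta\to\infty$ and $L=o(N)$, apply Proposition \ref{pr:toolong}. If $L\ge\alpha N$ for some $\alpha>0$, apply Theorem \ref{th:lower} with a non-integer $\beta'\in(\beta+1/2,\,2\beta+1/2)$ in place of $\beta$. Its trend belongs to $C^\beta$. Its lower bound is of larger order than $\rho_\beta=\theta^{2\beta/(2\beta+1)}$, since $(2\beta'-1)/(2\beta'+1)<2\beta/(2\beta+1)$.
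\end{proof}

\section{Reconstruction errors in the presence of harmonics}\label{sec:harm}

The series that motivated \cite{IN} contains both a trend and a periodicity. We therefore finish with the model
\[
y_n=f(n/N)+\sum_{a=1}^Jb_a\cos(\xi_an+\varphi_a)+e_n ,
\]
where $f\in C^\beta$, $b_a>0$, and the frequencies $\xi_a\in(0,\pi)$ are fixed and distinct. Write $\bY=\bH+\bW+\bE$ accordingly.

SSA separates the harmonics by grouping, so their singular values must differ from those of the trend. Assume that for some $\nu>0$ and all large $N$, each $b_a/2$ lies at distance at least $3\nu$ from zero and from the singular values of $\bH/\sqrt{LK}$. If $L=o(N)$, then $\bH$ is entrywise close to the matrix with entries $f(k/N)$, and the assumption only says that $b_a\ne2\|f\|_{L^2[0,1]}$. Let $\bY_{\rm h}$ be the sum of the SVD terms of $\bY$ whose singular values, divided by $\sqrt{LK}$, are within $\nu$ of some $b_a/2$.

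\begin{theorem}
Let either $L\ge\alpha N$, $\beta>1/2$ and $\rho=\theta^\gamma$, or $L\asymp L_\beta$ and $\rho=\rho_\beta$. Then w.h.p.
\[
\|\bY_{\rm h}-\bW\|_{\max}\le C\sqrt{\ln N/L},\qquad\|\bY_{\tau_N}-\bY_{\rm h}-\bH\|_{\max}\le C\rho .
\]
The same bounds therefore hold for the reconstruction errors of the periodic part and of the trend.
\end{theorem}
\begin{proof}
In both cases $t\to0$, $t=O(\rho)$ and $1/L+\omega(1/N)=O(t)$. On $M$ consecutive integers the vectors $\cos(\xi_an)$, $\sin(\xi_an)$ have Gram matrix $(M/2)\bI+O(1)$. Hence the projectors $\bP=\bW\bW^+$ and $\bQ=\bW^+\bW$ have entries $O(1/L)$ and $O(1/K)$. The $2J$ positive singular values of $\bW/\sqrt{LK}$ tend to the numbers $b_a/2$, each taken twice.

By summation by parts, a sum of $f(n/N)\exp(\mathrm i\xi_an)$ over $M$ consecutive indices is $O(1+M\omega(1/N))$. W.h.p.\ all such sums for the noise are $O(\sqrt{M\ln N})$. Therefore
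\begin{equation}\label{eq:orth}
\|\bP\bH\|_{\max}+\|\bH\bQ\|_{\max}+\|\bP\bE\|_{\max}+\|\bE\bQ\|_{\max}\le Ct .
\end{equation}

In the proof of Theorem \ref{th:long} or \ref{th:short}, replace $\bI-\bA$ by $(\bI-\bA)(\bI-\bP)$ and $\bI-\bB$ by $(\bI-\bB)(\bI-\bQ)$. The new matrices annihilate the columns and the rows of $\bW$. By \eqref{eq:orth}, the matrix $\bH+\bW$ is reproducible with parameters $C\lambda$ and $C(\varepsilon+t)$, where $\lambda,\varepsilon$ are the former parameters. Corollary \ref{cor:gen} gives $\|\bY_{\tau_N}-\bH-\bW\|_{\max}\le C\rho$. It remains to prove the first inequality.

Put $\bZ=\bH+\bE$, $\bZ'=(\bI-\bP)\bZ(\bI-\bQ)$ and $\bY'=\bW+\bZ'$. The SVDs of $\bW$ and $\bZ'$ together form an SVD of $\bY'$. By \eqref{eq:orth} and the bound on $\|\bE\|$, both $\|\bY-\bY'\|$ and $\|\bZ'-\bH\|$ are $O(t\sqrt{LK})$. So each of $\bY/\sqrt{LK}$ and $\bY'/\sqrt{LK}$ has $2J$ singular values that tend to the numbers $b_a/2$, and the others stay at distance at least $2\nu$ from these numbers.

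Integrate $z^{-1}(z\bI-\widetilde\bY/\sqrt{LK})^{-1}/(2\pi\mathrm i)$ over small fixed circles around the distinct points $\pm b_a/2$. The result is $\sqrt{LK}\,(\widetilde{\bY_{\rm h}})^+$. The same integral for $\bY'$ equals $\sqrt{LK}\,\widetilde\bW^+$. The resolvents are bounded on the circles, so the resolvent identity gives
\[
\|\bY_{\rm h}^+-\bW^+\|\le Ct/\sqrt{LK}.
\]

By the Minkowski and Bernstein inequalities \cite{Ver}, the Euclidean norm of $M$ consecutive terms of the noise has $L^p$-norm at most $C\delta(\sqrt M+\sqrt p)$. Taking $p\asymp\ln N$, we see that w.h.p.\ all rows of $\bY$ have norm $O(\sqrt K)$ and all columns have norm $O(\sqrt L)$. Hence $\bY_{\rm h}=\bY\bY_{\rm h}^+\bY$ is entrywise within $Ct$ of
\[
\bY\bW^+\bY=\bW+\bP\bZ+\bZ\bQ+(\bZ\bQ)\bW^+(\bP\bZ).
\]
By \eqref{eq:orth} and the bound $\|\bW^+\|\le C/\sqrt{LK}$, the last three terms have entries $O(t)$.
\end{proof}

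\end{document}
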